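\documentclass[12pt,twoside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\RI}{\operatorname{RI}}
\newcommand{\tm}{\widetilde m}
\newcommand{\hm}{\widehat m}

\title{The risk inflation of complete model selection\\ in Gaussian covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centred Gaussian process is observed $n$ times, independently, at $p$ fixed points. We compare estimators of its covariance, in quadratic Frobenius risk, with the best projection of the empirical covariance onto a subset of a given orthonormal basis. Assume that $L=\log(p/n)\to\infty$ and $L=o(n)$. We prove that the smallest possible worst-case risk ratio is equivalent to $(\sqrt2-1)L$, and that polynomial-time selection rules come arbitrarily close to this constant. We also determine the ratio of the data driven penalty of Biscay, Lescornel and Loubes. For the best deterministic choice of its parameter $\theta$, the ratio is equivalent to $(\sqrt7-2)L$. For fixed $\theta$, it is equivalent to an explicit multiple of $L^2$ if $\lim L^2/n<\theta$, and it is a power of $p/n$ if $\lim L^2/n>\theta$.
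\end{abstract}
{\bf Keywords}: covariance estimation, model selection, risk inflation, lower bound.

\section{Introduction}
The covariance of a stochastic process is the basic input of kriging and of functional principal component analysis, and it often has to be estimated from few trajectories. Bigot et al.~\cite{BBLM} proposed to project the empirical covariance onto finitely many basis functions and to choose these functions by penalized least squares, in the spirit of Baraud~\cite{BAR}. Their penalty depends on unknown fourth moments. Biscay, Lescornel and Loubes~\cite{BLL} replaced it by $1+\theta$ times an estimate of the variance of each projection, and proved an oracle inequality for this adaptive procedure. The unbiased risk criterion of \cite{LLC} corresponds to $\theta=(n+1)/(n-1)$.

In this paper we find how far this oracle inequality can be improved for complete selection, that is, when every subset of an orthonormal basis is a model. For this collection the remainder terms of \cite{BBLM,BLL,LLC} are at least of the order of the risk of the empirical covariance. That risk can be $p/n$ times the risk of the oracle, so these results leave open what selection can achieve when $p\gg n$.\vskip .1in

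Let $\Sigma$ be the covariance matrix of a centred Gaussian process at $p$ points, and let $R(m)$ be the risk of the projection estimator built from $n$ replications and a subset $m$ of the basis. Following Foster and George~\cite{FG}, we call
\[
\RI(\widehat\Sigma)=\sup_{\Sigma}\frac{\E\|\widehat\Sigma-\Sigma\|^2}{\min_m R(m)}
\]
the \emph{risk inflation} of an estimator $\widehat\Sigma$. The supremum runs over all positive definite matrices, so $\RI(\widehat\Sigma)$ is the best constant in an oracle inequality without remainder. When $L=\log(p/n)\to\infty$ and $L=o(n)$, we obtain the following values.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
Estimator & Risk inflation\\ \hline
best of all estimators & $\sim(\sqrt2-1)L$\\
procedure of \cite{BLL}, best deterministic $\theta$ & $\sim(\sqrt7-2)L$\\
procedure of \cite{BLL}, fixed $\theta$, $L^2/n\to\nu<\theta$ & $\sim\frac{1+2\theta-\nu}{2(\theta-\nu)^2}L^2$\\
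procedure of \cite{BLL}, fixed $\theta$, $L^2/n\to\nu>\theta$ & $(p/n)^{1-\sqrt{\theta/\nu}+o(1)}$
\end{tabular}
\end{center}

The closest results of this kind concern regression on $p$ orthogonal variables. There the optimal risk inflation is equivalent to $2\log p$ and is attained by a multiple of Mallows' penalty \cite{FG,DJ}, while a fixed multiple loses a factor of order $p$; see also \cite{BM}. Each of these three facts changes for covariances. The problem no longer splits into coordinates, because a model is a principal submatrix and the noise depends on $\Sigma$.

Logarithmic prices are also known for covariances under structural assumptions: sparse entries \cite{BL,RT}, a sparse expansion of the process \cite{GL}, or sparse leading eigenvectors \cite{BJNP,VL}. These works bound risks in terms of sparsity parameters and do not determine the ratio above. We borrow several ideas from this literature. Our minimax lower bound puts the sparse two-point prior of \cite{DJ,FG} on a spiked covariance, and screening coordinates by their covariance with the rest of the data is in the spirit of \cite{BJNP}. Our main tool is a bound on the Frobenius norms of all $2^p$ principal submatrices of a Wishart matrix with arbitrary covariance. The Frobenius error of a single empirical covariance is studied in \cite{PNS}, and extreme principal minors for data with independent entries in \cite{DJPY}.\vskip .1in

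Section~\ref{s2} describes the model and recalls the procedure of \cite{BLL}. The three theorems are stated in Section~\ref{s3}. Section~\ref{s4} collects the technical statements, and the Appendix contains the proofs.

\section{Statistical model and notations}\label{s2}
Let $X_1,\dots,X_n$, $n\geqslant2$, be independent copies of a centred Gaussian process, and let $x_i=(X_i(t_1),\dots,X_i(t_p))^\top$. The covariance $\Sigma$ of $x_i$ is positive definite and otherwise arbitrary. We write $S=\frac1n\sum_ix_ix_i^\top$, $\|\cdot\|$ for the Frobenius norm and $|\cdot|$ for the Euclidean norm.

We are given functions $g_\lambda$, $\lambda\in\Lambda=\{1,\dots,p\}$, whose vectors of values at $t_1,\dots,t_p$ form an orthonormal basis of $\R^p$. All vectors and matrices are expressed in this basis. For $m\subset\Lambda$, let $\Pi_m$ be the projection onto the coordinates in $m$, and set
\[
S_m=\Pi_mS\Pi_m,\quad \Sigma_m=\Pi_m\Sigma\Pi_m,\quad \sigma_j=\Sigma_{jj},\quad T_m=\sum_{j\in m}\sigma_j,\quad s=\|\Sigma\|.
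\]
The collection $\mathcal M$ consists of all non-empty subsets of $\Lambda$. The entry $S_{jl}$ has variance $(\sigma_j\sigma_l+\Sigma_{jl}^2)/n$, so the projection estimator $S_m$ has risk
\[
R(m)=\E\|S_m-\Sigma\|^2=\|\Sigma-\Sigma_m\|^2+\frac{T_m^2+\|\Sigma_m\|^2}{n}.
\]
From $s^2=\|\Sigma_m\|^2+\|\Sigma-\Sigma_m\|^2$, $\|\Sigma_m\|\leqslant T_m$ and the Cauchy--Schwarz inequality, we get for every $m$
\begin{equation}\label{basic}
T_m^2+s^2\leqslant nR(m),\qquad 2s^2\leqslant nR(m),\qquad T_{\Lambda\setminus m}^2\leqslant pR(m).
\end{equation}

For $\theta>0$, the estimator of \cite{BLL} is $\widetilde\Sigma_\theta=S_{\tm}$, where
\begin{equation}\label{crit}
\tm\in\underset{m\in\mathcal M}{\arg\min}\left\{\frac1n\sum_{i=1}^n\|x_ix_i^\top-S_m\|^2+(1+\theta)\frac{\widehat\delta_m^2D_m}{n}\right\}.
\end{equation}
Here $D_m=|m|^2$, and $\widehat\delta_m^2D_m=\frac1n\sum_i|\Pi_mx_i|^4-\|S_m\|^2$ is the empirical version of $\delta_m^2D_m=T_m^2+\|\Sigma_m\|^2$. For $n$ large enough, Theorem~3.1 of \cite{BLL} bounds $\E\|\widetilde\Sigma_\theta-\Sigma\|^2$ by a multiple of $\min_mR(m)$ plus a remainder. This remainder contains a multiple of
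\[
\frac{\max_m\delta_m^2}{n}\,\E\|x_1x_1^\top\|^\kappa\sum_{m\in\mathcal M}(\delta_m^2D_m)^{-\kappa/2}D_m^2,\qquad\kappa>6 .
\]
By Jensen's inequality, the term $m=\Lambda$ alone is at least $R(\Lambda)$, the risk of $S$. For $\Sigma=I_p$ we have $R(\Lambda)\geqslant p^2/n$ and $R(\{1\})\leqslant p$.

Conversely, for every $m$,
\[
T_\Lambda^2\leqslant(1+p/n)\big(T_m^2+n\|\Sigma_{\Lambda\setminus m}\|^2\big)\leqslant(1+p/n)\,nR(m).
\]
Hence $p/n\leqslant\RI(S)\leqslant2+p/n$, and selection can improve the order of the risk only if $p/n$ is large. From now on $p=p_n$, limits are taken as $n\to\infty$, and we assume
\begin{equation}\label{A}
L=\log(p/n)\to\infty,\qquad L/n\to0.\tag{A}
\end{equation}

\section{Main results : the price of complete selection}\label{s3}
We first define a new selection rule. Set
\[
\widehat w_j=\frac{n}{n-1}\left(\frac{n(S^2)_{jj}}{S_{jj}}-\Tr S\right),\qquad
\widehat s^{\,2}=\frac1{n(n-1)}\sum_{i\neq i'}\langle x_i,x_{i'}\rangle^2 .
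\]
The score $\widehat w_j$ estimates $w_j=n(\Sigma^2)_{jj}/\sigma_j$, and $\widehat s^{\,2}$ is the usual $U$-statistic for $s^2$ (see \cite{CZZ}). Rank the coordinates by decreasing score, and write $l\prec j$ if $l$ comes strictly before $j$. Given $\eta\in(0,1]$, let
\begin{equation}\label{rule}
\hm=\Big\{j:\ \widehat w_j\geqslant(1+\eta)L\,\widehat s+\sqrt L\sum_{l\prec j}S_{ll}\Big\}.
\end{equation}
This is an initial segment of the ranking; if it is empty, then $S_{\hm}=0$. It can be computed from the Gram matrix of the sample in $O(n^2p+p\log p)$ operations.

\begin{theo}\label{th1}
In the Gaussian model of Section~\ref{s2}, under \eqref{A},
\[
\inf_{\widehat\Sigma}\RI(\widehat\Sigma)=\big(\sqrt2-1+o(1)\big)L,
\]
where the infimum is over all estimators. For each fixed $\eta\in(0,1]$, the rule \eqref{rule} satisfies $\RI(S_{\hm})\leqslant\big((1+\eta)(\sqrt2-1)+o(1)\big)L$.
\end{theo}

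The next two theorems concern the procedure \eqref{crit}.

\begin{theo}\label{th2}
In the same model, assume \eqref{A}, $\theta_n\to\theta\in(0,\infty)$ and $L^2/n\to\nu\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\nu<\theta$, then $\displaystyle\RI(\widetilde\Sigma_{\theta_n})=\left(\frac{1+2\theta-\nu}{2(\theta-\nu)^2}+o(1)\right)L^2$.
\item[(ii)] If $\nu>\theta$, then $\log\RI(\widetilde\Sigma_{\theta_n})=L-(1+o(1))\sqrt{\theta n}$.
\end{itemize}
\end{theo}

\begin{theo}\label{th3}
In the same model, under \eqref{A},
\[
\inf_{\theta>0}\RI(\widetilde\Sigma_\theta)=\big(\sqrt7-2+o(1)\big)L,
\]
and this value is attained by $\theta=(\sqrt7-2)L$.
\end{theo}

Although the penalty of \cite{BLL} has no term accounting for the number of models, it loses only a squared logarithm over $2^p-1$ models as long as $\log p=o(\sqrt n)$. For instance, the unbiased risk criterion of \cite{LLC} then has risk inflation equivalent to $\frac32\log^2(p/n)$. The procedure breaks down at $\log p\sim\sqrt{\theta n}$. Tuning $\theta$ restores the optimal order but not the optimal constant, since $\sqrt7-2\approx0.646$ and $\sqrt2-1\approx0.414$.

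The lower bounds hold a fortiori over any class of laws containing the Gaussian ones, and in particular under the moment assumptions of \cite{BLL}. By \eqref{basic}, they are unchanged if a remainder $O(\|\Sigma\|^2/n)$ is allowed in the oracle inequality. The upper bounds are proved only for Gaussian observations. We do not treat the boundary case $\nu=\theta$.

\section{Technical results}\label{s4}
All the estimators above are scale equivariant, and a bound on $\RI$ follows from the same bound along every sequence of covariances. We therefore consider a sequence of covariances $\Sigma$ and of reference models $m_0\in\mathcal M$ with
\begin{equation}\label{norm}
nR(m_0)\leqslant4 .
\end{equation}
For upper bounds, $m_0$ will be an oracle and $nR(m_0)=1$. Put $H=\Lambda\setminus m_0$. Then
\begin{equation}\label{tail}
s\leqslant2,\quad T_{m_0}\leqslant2,\quad T_H\leqslant2e^{L/2},\quad n\|\Sigma_H\|^2\leqslant\sum_{j\in H}\sigma_jw_j=n\|\Sigma\Pi_H\|^2\leqslant4 .
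\end{equation}
The symbol $o(1)$ is deterministic, $o_P$ and $O_P$ have their usual meaning, and $o_1$ denotes a random variable with $\E|o_1|\to0$. We write $Y$ for the $n\times p$ matrix with rows $x_i^\top$, and $Y_j$ for its columns.

\subsection{Reduced form of the criterion}
For $m,m'\subset\Lambda$, define
\[
N(m,m')=n\sum_{j\in m,\,l\in m'}S_{jl}^2,\qquad Q(m,m')=\frac1n\sum_{i=1}^n|\Pi_mx_i|^2|\Pi_{m'}x_i|^2 .
\]
Both are non-negative, symmetric and additive in each argument. We write $N(m)=N(m,m)$, $Q(m)=Q(m,m)$, and $j$ for $\{j\}$. Note that $Q(m,m')^2\leqslant Q(m)Q(m')$ and $\E Q(m)\leqslant T_m^2+2s^2$.

For the selected model $m$, which is $\tm$ or $\hm$ according to the context, we always write
\[
K=m\cap m_0,\qquad F=m\cap H,\qquad B=T_F,
\]
\begin{equation}\label{Delta}
\Delta=n\|S_m-S_{m_0}\|^2=N(m_0)-N(K)+2N(K,F)+N(F).
\end{equation}
By the triangle inequality and \eqref{norm},
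\begin{equation}\label{red}
\Big|\big(n\E\|S_m-\Sigma\|^2\big)^{1/2}-(\E\Delta)^{1/2}\Big|\leqslant2,
\end{equation}
so it is enough to evaluate $\E\Delta$.

\begin{lem}\label{lemcrit}
Let $\gamma=n(1+\theta)/(n+1+\theta)$, so that $\gamma\leqslant n$. The model $\tm$ maximizes $J(m)=N(m)-\gamma Q(m)$ over $\mathcal M$, and
\begin{align}
\gamma Q(\tm,F)&\leqslant N(K,F)+N(F)+n\sum_{j\in H}Q(j),\label{c1}\\
\Delta&\leqslant2N(K,F)+N(F)+\gamma\big(Q(m_0)+2Q(m_0,F)\big),\label{c2}\\
\Delta&\leqslant4N(K,F)+2N(F)+\gamma\big(Q(m_0)-Q(\tm)\big).\label{c3}
\end{align}
\end{lem}

\subsection{Concentration lemmas}
The first lemma controls all principal submatrices at once. It does not need \eqref{A} or \eqref{norm}.

\begin{lem}\label{lemsub}
For each $\alpha\in(0,1)$ there are $c,C>0$ with the following property. For all $n\geqslant C$, all $0\leqslant u\leqslant cn$, all $p$ and all non-negative definite $\Sigma$,
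\[
\E\max_{m\subset\Lambda}\Big(n\|S_m\|^2-(1+\alpha)\Big(1+\frac{u^2}n\Big)T_m^2\Big)_+
\leqslant C\Big((n+u^2)\|\Sigma\|^2+\frac{e^{-u}}{n}T_\Lambda^2\Big).
\]
\end{lem}

The second describes one column of $S$. Let $e_j$ be the $j$th basis vector, $r_j=S_{jj}/\sigma_j$ and $c_j=\sqrt{n/\sigma_j}\,\Sigma e_j$, so that $|c_j|^2=w_j$.

\begin{lem}\label{lemcol}
For each $j$ there are independent vectors $\xi_1,\dots,\xi_n$ with a common law $\mathcal N(0,\Gamma)$, where $\Gamma\preceq\Sigma$, such that
\[
\sqrt n\,Se_j=\sqrt{S_{jj}}\,\big(\sqrt{r_j}\,c_j+\xi_1\big),\qquad
\widehat w_j=\big|\sqrt{r_j}\,c_j+\xi_1\big|^2-\frac1{n-1}\sum_{i=2}^n|\xi_i|^2 .
\]
\end{lem}

\begin{prop}\label{propunif}
Assume \eqref{A} and \eqref{norm}. There are numbers $\alpha_n\to0$, events $\Omega$ with $\PP(\Omega^c)=O(p^{-2})$, and random variables $W\geqslant n\sum_{j\in H}Q(j)$ with $\E W=o(L)$, such that for large $n$, on $\Omega$,
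\begin{align}
&\max_j|r_j-1|\leqslant\alpha_n,\qquad \widehat s\geqslant(1-\alpha_n)s,&&\label{u1}\\
&Q(m,m')\geqslant(1-\alpha_n)\sum_{j\in m,\,l\in m'}(\sigma_j\sigma_l+2\Sigma_{jl}^2)&&\text{for all }m,m'\subset\Lambda,\label{u2}\\
&N(m_0,m)\leqslant(s+\alpha_n)L\,T_m+W&&\text{for all }m\subset H,\label{u3}\\
&N(m)\leqslant(1+\alpha_n)(1+L^2/n)\,T_m^2+W&&\text{for all }m\subset H.\label{u4}
\end{align}
Moreover $\E[\Delta\mathbf 1_{\Omega^c}]=O(1)$ for any selection rule. The bounds \eqref{u1} and \eqref{u2} do not require \eqref{norm}.
\end{prop}
We shall often use that $1+L^2/n=o(L)$ under \eqref{A}.

\subsection{Least favourable covariances}\label{sspike}
Among many pure noise coordinates, some are strongly correlated with a given coordinate in the sample. The next lemma measures this effect.

\begin{lem}\label{lemspur}
Suppose that $\sigma_1=1$, and that at least $p/2$ other coordinates are i.i.d.\ $\mathcal N(0,\varepsilon)$ and independent of the first. Let $\ell\to\infty$ with $\ell=o(n)$, and let $k\to\infty$ be integers with $k=o(pe^{-\ell/2}/\sqrt\ell)$. Then there is a random set $F_0$ of $k$ of these coordinates such that
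\begin{align*}
N(1,F_0)&=(1+o_P(1))\,\ell k\varepsilon,& N(F_0)&\geqslant(1-o_P(1))(1+\ell^2/n)(k\varepsilon)^2,\\
Q(1,F_0)&=(1+o_P(1))\,k\varepsilon,& Q(F_0)&=(1+o_P(1))(k\varepsilon)^2 .
\end{align*}
\end{lem}

Most of our lower bounds use one family. Let $\varepsilon=1/(L\sqrt{np})$, so that $p\varepsilon=e^{L/2}/L$. Given $a\in(0,1)$ and $A\subset\{2,\dots,p\}$, set
\begin{equation}\label{spike}
\Sigma=vv^\top+\varepsilon\,\Pi_{\{2,\dots,p\}},\qquad v=e_1+\sqrt{\frac{aL\varepsilon}{n}}\sum_{j\in A}e_j,\qquad m_0=\{1\}\cup A .
\end{equation}
For $L\geqslant1$ we have
\begin{equation}\label{spike2}
\begin{gathered}
n\|\Sigma-\Sigma_{m_0}\|^2\leqslant L^{-2},\qquad T_{m_0}=1+\varepsilon|A|(1+aL/n),\\
1\leqslant\|\Sigma_{m_0}\|\leqslant s\leqslant1+\varepsilon|A|L/n+n^{-1/2}.
\end{gathered}
\end{equation}
Suppose that $\varepsilon|A|\to b<\infty$. Then $s\to1$, $nR(m_0)\to(1+b)^2+1$ and $|A|=o(p)$. Let $B_0=O(L)$ be bounded away from $0$. Lemma~\ref{lemspur} applies with $\ell=L-\sqrt L$ and $k=\lceil B_0/\varepsilon\rceil=O(L^2pe^{-L/2})$. Comparing $\tm$ with $\{1\}\cup F_0$ gives
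\begin{equation}\label{gain}
\begin{split}
J(\tm)-J(1)\geqslant{}&(1-o_P(1))\big(2LB_0+(1+L^2/n)B_0^2\big)\\
&-(1+o_P(1))\,\gamma\,(2B_0+B_0^2).
\end{split}
\end{equation}
Finally, $J(1)=nS_{11}^2-\gamma Q(1)=n(1+o_P(1))$ whenever $\gamma=o(n)$.

\section{Appendix}
We use two classical facts, for which see \cite{BLM,HOE}.
\begin{itemize}
\item[F1.] If $f$ is a $c$-Lipschitz function of a standard Gaussian vector, then $\PP(f>\E f+ct)\leqslant e^{-t^2/2}$ for $t\geqslant0$. By integration, $\E(f-\E f-c\sqrt u)_+^2\leqslant2c^2e^{-u/2}$. For $M$ such functions, a union bound gives $\E\max_f(f-\E f)_+^4\leqslant Cc^4(1+\log M)^2$.
\item[F2.] The mean of $k$ independent copies of $\zeta\geqslant0$ is below $(1-t)\E\zeta$ with probability at most $\exp\big(-kt^2(\E\zeta)^2/(2\E\zeta^2)\big)$, and its variance is at most $\E\zeta^2/k$. By Hoeffding's averaging argument, both bounds hold with $k=\lfloor n/2\rfloor$ for a $U$-statistic of order two with kernel $\zeta$.
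\end{itemize}

\subsection{Proofs of the technical results}

\begin{proof}[Proof of Lemma~\ref{lemcrit}]
Up to a term free of $m$, the criterion \eqref{crit} equals $-\|S_m\|^2+(1+\theta)(Q(m)-\|S_m\|^2)/n$. This is a negative multiple of $J(m)$.

Let $j\in F$. The inequality $J(\tm)\geqslant J(\tm\setminus\{j\})$ reads
\[
2N(\tm,j)-N(j)\geqslant\gamma\big(2Q(\tm,j)-Q(j)\big).
\]
It implies $\gamma Q(\tm,j)\leqslant N(\tm,j)+nQ(j)$, which also holds trivially if $\tm=\{j\}$. Summing over $j\in F$ gives \eqref{c1}.

Next, $J(\tm)\geqslant J(m_0\cup F)$ gives
\[
N(m_0)-N(K)\leqslant N(m_0\cup F)-N(\tm)\leqslant\gamma\big(Q(m_0\cup F)-Q(F)\big),
\]
and $J(\tm)\geqslant J(m_0)$ gives
\[
N(m_0)-N(K)\leqslant2N(K,F)+N(F)+\gamma\big(Q(m_0)-Q(\tm)\big).
\]
Inserting these bounds in \eqref{Delta} proves \eqref{c2} and \eqref{c3}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemsub}]
The union bound will be taken over subspaces of $\R^n$ instead of subsets of $\Lambda$. Fix a small $\beta>0$. The constants in $O(\beta)$ are absolute, and $C$ may depend on $\beta$. Put
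\[
v=\sqrt{n+u^2},\qquad k_1=\lceil\beta^2v\rceil,\qquad k_2=\lceil v/\beta^2\rceil .
\]
If $u\leqslant\beta^2n/2$ and $n$ is large, then $k_1\leqslant2\beta^2v$ and $k_1<k_2<n$. Let $\lambda$ be the largest eigenvalue of $\Sigma$. The matrix $G_m=Y\Pi_mY^\top/n$ has the same non-zero eigenvalues as $S_m$. Let $\phi_k(m)$ be the sum of its $k$ largest eigenvalues.

\medskip\noindent\textbf{Partial sums of eigenvalues.}
For an $n\times k$ matrix $V$ with orthonormal columns, set
\[
f_V=\Big[\frac1n\sum_{j=1}^p\Big(|V^\top Y_j|-\sqrt{\sigma_j}\,(\sqrt k+\sqrt u)\Big)_+^2\Big]^{1/2}.
\]
By F1, $\E f_V^2\leqslant2e^{-u/2}T_\Lambda/n$. Also, $Y$ is a standard Gaussian matrix multiplied on the right by $\Sigma^{1/2}$, and $f_V$ is a $\sqrt{\lambda/n}$-Lipschitz function of that matrix. By Minkowski's inequality, for all $m$,
\[
\|G_m^{1/2}V\|=\Big[\frac1n\sum_{j\in m}|V^\top Y_j|^2\Big]^{1/2}\leqslant(\sqrt k+\sqrt u)\sqrt{T_m/n}+f_V .
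\]
For $k\in\{k_1,k_2\}$, take a $\beta$-net of these matrices $V$ in operator norm, with at most $(3/\beta)^{nk}$ elements. For $k=n$, take the single matrix $V=I_n$. Let $Z$ be the maximum of $f_V$ over the three families. By F1,
\begin{equation}\label{Z4}
\E Z^4\leqslant C\big(e^{-u}T_\Lambda^2/n^2+\lambda^2v^2\big).
\end{equation}
We have $\phi_k(m)=\max_V\|G_m^{1/2}V\|^2$, and $\|G_m^{1/2}U\|^2\leqslant\|U\|_{\rm op}^2\,\phi_k(m)$ for every $n\times k$ matrix $U$. Therefore
\[
(1-\beta)\sqrt{\phi_k(m)}\leqslant(\sqrt k+\sqrt u)\sqrt{T_m/n}+Z,\qquad k\in\{k_1,k_2,n\}.
\]
Write $t=T_m/n$ and drop the argument $m$. Since $u\leqslant v\leqslant\beta^2k_2\leqslant\beta^2n$,
\begin{gather*}
\phi_{k_1}\leqslant(u+O(\beta)v)\,t+CZ^2,\qquad \phi_{k_2}\leqslant(1+O(\beta))k_2t+CZ^2,\\
\phi_n\leqslant(1+O(\beta))nt+CZ^2 .
\end{gather*}

\noindent\textbf{Sum of squares.}
The $k$th eigenvalue is at most $\phi_k/k$. Splitting the spectrum at the ranks $k_1$ and $k_2$, we get
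\[
\|S_m\|^2\leqslant\phi_{k_1}^2+\frac{\phi_{k_2}^2}{k_1}+\frac{\phi_{k_2}\phi_n}{k_2}.
\]
The first term is at most $(u^2+O(\beta)v^2)t^2+CZ^4$. The second is at most $Cv^2t^2/k_1+CZ^4$, and $C/k_1\leqslant\beta$ for large $n$. Since $n/k_2\leqslant v$, the third is at most $(1+O(\beta))nt^2+CvtZ^2+CZ^4$, where $CvtZ^2\leqslant\beta v^2t^2+C'Z^4$. Altogether, for all $m$,
\begin{equation}\label{step}
\|S_m\|^2\leqslant(1+O(\beta))\,v^2T_m^2/n^2+CZ^4 .
\end{equation}

\noindent\textbf{Removing the large eigenvalues.}
Split the spectral decomposition as $\Sigma=\Sigma'+\Sigma''$, where $\Sigma''$ carries the eigenvalues larger than $s/\sqrt n$. Then $\Tr\Sigma''\leqslant\sqrt n\,s$. Realize $Y$ as a sum $Y'+Y''$ of independent samples from these two covariances, with empirical covariances $S'$ and $S''$. Then
\[
\E\|S''\|^2=(1+1/n)\|\Sigma''\|^2+(\Tr\Sigma'')^2/n\leqslant3s^2 .
\]
Since $\|S_m\|^{1/2}$ is the Schatten $4$-norm of $Y\Pi_m/\sqrt n$, the triangle inequality gives $\|S_m\|^{1/2}\leqslant\|S'_m\|^{1/2}+\|S''\|^{1/2}$. Hence $\|S_m\|^2\leqslant(1+\beta)\|S'_m\|^2+C\|S''\|^2$.

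Now apply \eqref{Z4} and \eqref{step} to $\Sigma'$, for which $\lambda^2\leqslant s^2/n$ and $\Tr\Sigma'_m\leqslant T_m$. The lemma follows on taking $\beta$ to be a small multiple of $\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemcol}]
Regression on the $j$th coordinate gives $Y=Y_jc_j^\top/\sqrt{n\sigma_j}+Y'$. Here $Y'$ is independent of $Y_j$ and has i.i.d.\ rows $\mathcal N(0,\Gamma)$, with $\Gamma=\Sigma-c_jc_j^\top/n$. Complete $\omega_1=Y_j/|Y_j|$ into an orthonormal basis $(\omega_i)$ of $\R^n$ depending only on $Y_j$. The vectors $\xi_i=Y'^\top\omega_i$ are i.i.d.\ $\mathcal N(0,\Gamma)$. Moreover $Y^\top\omega_1=\sqrt{r_j}\,c_j+\xi_1$, and $Y^\top\omega_i=\xi_i$ for $i\geqslant2$. Both formulas now follow from $\sqrt n\,Se_j=\sqrt{S_{jj}}\,Y^\top\omega_1$ and $n\Tr S=\sum_i|Y^\top\omega_i|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{propunif}]
The variable $nr_j$ is $\chi^2_n$. The variable $x_{1j}^2x_{1l}^2$ has mean $\sigma_j\sigma_l+2\Sigma_{jl}^2$ and second moment at most $105\sigma_j^2\sigma_l^2$. The kernel $\langle x_1,x_2\rangle^2$ has mean $s^2$ and second moment at most $9s^4$. By F1, F2 and a union bound over $j$ and $l$, the bounds \eqref{u1} and \eqref{u2} hold with $C\sqrt{(\log p)/n}=o(1)$ in place of $\alpha_n$, on an event $\Omega$ with $\PP(\Omega^c)=O(p^{-2})$.

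Fix $\alpha\in(0,1)$. For $j\in H$, take the vector $\xi_1$ of Lemma~\ref{lemcol} and set $\zeta_j=(|\Pi_{m_0}\xi_1|-2-\sqrt{sL})_+$. Since $\E|\Pi_{m_0}\xi_1|\leqslant\sqrt{T_{m_0}}\leqslant2$ and $\|\Gamma\|_{\rm op}\leqslant s$, F1 gives $\E\zeta_j^2\leqslant2se^{-L/2}$. On $\Omega$, for large $n$,
\[
N(m_0,j)\leqslant r_j\sigma_j\big(\sqrt{r_jw_j}+2+\sqrt{sL}+\zeta_j\big)^2\leqslant(s+\alpha)L\sigma_j+C_\alpha\sigma_j(w_j+\zeta_j^2).
\]
By \eqref{tail}, $\sum_{j\in H}\sigma_j(w_j+\zeta_j^2)$ has bounded expectation. So has $n\sum_{j\in H}Q(j)$, whose mean is $3n\sum_{j\in H}\sigma_j^2$. Lemma~\ref{lemsub}, applied to $\Sigma_H$ with $u=L$, has a right-hand side at most $C_\alpha(1+L^2/n)$, again by \eqref{tail}.

Adding these three error terms, we obtain \eqref{u3} and \eqref{u4} for large $n$, with $\alpha$ in place of $\alpha_n$ and with $\E W\leqslant C_\alpha(1+L^2/n)=o(L)$. We then let $\alpha$ tend to $0$ slowly enough.

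Finally, $\Delta\leqslant n\|S\|^2\leqslant n(\Tr S)^2$, whose $L^2$ norm is at most $CnT_\Lambda^2=O(p)$. The Cauchy--Schwarz inequality gives $\E[\Delta\mathbf 1_{\Omega^c}]=O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemspur}]
Let $\omega=Y_1/|Y_1|$. For a noise coordinate $j$, let $\psi_j=\langle\omega,Y_j\rangle/\sqrt\varepsilon$. These variables are i.i.d.\ standard Gaussian, and $\PP(\ell\leqslant\psi_j^2\leqslant\ell+1)\geqslant ce^{-\ell/2}/\sqrt\ell$. With probability tending to one, at least $k$ indices satisfy this condition. We work on that event and let $F_0$ consist of the first $k$ of them; elsewhere $F_0$ is arbitrary. The first claim follows from $N(1,F_0)=S_{11}\,\varepsilon\sum_{j\in F_0}\psi_j^2$.

Set $d_i=(k\varepsilon)^{-1}\sum_{j\in F_0}x_{ij}^2$. Given $Y_1$ and all the $\psi_j$, and for fixed $i$, the variables $x_{ij}/\sqrt\varepsilon$, $j\in F_0$, are independent with laws $\mathcal N(\psi_j\omega_i,1-\omega_i^2)$. The conditional mean of $\frac1n\sum_i(d_i-1)^2$ is thus at most
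\[
\frac{\ell^2}n\sum_{i=1}^n\omega_i^4+\frac{2+4(\ell+1)/n}{k}=O_P(\ell^2/n^2)+O(1/k).
\]
Hence $\frac1n\sum_i(d_i-1)^2=o_P(1)$. It follows that $\frac1n\sum_id_i$, $\frac1n\sum_id_i^2$ and $\frac1n\sum_ix_{i1}^2d_i$ tend to $1$ in probability. This proves the claims on $Q$.

It also shows that $G=Y\Pi_{F_0}Y^\top/n$ has trace $(1+o_P(1))k\varepsilon$, while $\omega^\top G\omega=(1+o(1))k\varepsilon\ell/n$. The claim on $N(F_0)=n\|G\|^2$ then follows from
\[
\|G\|^2\geqslant(\omega^\top G\omega)^2+\frac{(\Tr G-\omega^\top G\omega)^2}{n-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th1}}
\textbf{Lower bound.}
Fix $a\in(0,1)$. In the family \eqref{spike}, put each $j\geqslant2$ in $A$ independently with probability $\pi=\sqrt2/(p\varepsilon)=\sqrt2Le^{-L/2}$. Then $\varepsilon|A|\to\sqrt2$ in quadratic mean. By \eqref{spike2}, the prior mean of $nR(m_0)$ tends to $(1+\sqrt2)^2+1=4+2\sqrt2$.

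The column $Y_1$ is independent of $A$. Given $Y_1$, the pairs $(\mathbf 1_{j\in A},Y_j)$ are i.i.d. The vector $Y_j/\sqrt\varepsilon$ is standard Gaussian, shifted when $j\in A$ by a vector of squared length $\mu^2=aLS_{11}$. Let $\widehat\pi$ be the posterior probability that $j\in A$. Conditionally on $j\in A$,
\[
\log\frac{\widehat\pi}{1-\widehat\pi}=\log\frac{\pi}{1-\pi}+\frac{\mu^2}2+O_P(\sqrt L)=-\frac{1-a}2L+o_P(L),
\]
so $\widehat\pi\to0$ in probability. The Bayes quadratic risk for estimating $\mathbf 1_{j\in A}$ is therefore
\[
\E[\widehat\pi(1-\widehat\pi)]=\pi\,\E[1-\widehat\pi\mid j\in A]=(1-o(1))\pi .
\]
Since $\Sigma_{1j}=\Sigma_{j1}=\sqrt{aL\varepsilon/n}\,\mathbf 1_{j\in A}$, the prior mean of $n\E\|\widehat\Sigma-\Sigma\|^2$ is at least $(2-o(1))(p-1)\pi aL\varepsilon=(2\sqrt2\,a-o(1))L$, for every estimator. The risk inflation is at least the ratio of the two prior means. We let $a\to1$ and note that $2\sqrt2/(4+2\sqrt2)=\sqrt2-1$.

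\medskip\noindent\textbf{Upper bound.}
Let $m_0$ be an oracle with $nR(m_0)=1$. Inequalities between random variables are meant on $\Omega$ and for large $n$. By Lemma~\ref{lemcol},
\begin{equation}\label{score}
\widehat w_j=r_jw_j+2\sqrt{r_jw_j}\,\psi_j+h_j,
\end{equation}
where $\psi_j=\langle c_j,\xi_1\rangle/|c_j|$ and $h_j=|\xi_1|^2-\frac1{n-1}\sum_{i\geqslant2}|\xi_i|^2$. We have $\E\psi_j^2\leqslant s$ and $\E h_j^2\leqslant4s^2$.

\emph{Coordinates selected outside $m_0$.} Let $\beta=\eta/4$ and $q_j=\beta\psi_j^2+h_j$. This is a weighted sum of independent $\chi^2_1$ variables. Its weights $\mu_k$ satisfy
\[
\max_k\mu_k\leqslant(1+\beta)s,\qquad\sum_k\mu_k\leqslant\beta s,\qquad\sum_k\mu_k^2\leqslant3s^2 .
\]
Take $t=1/(2(1+2\beta)s)$. Since $-\log(1-z)\leqslant z+C_\eta z^2$ for $z\leqslant(1+\beta)/(1+2\beta)$, we get $\E e^{tq_j}=\prod_k(1-2t\mu_k)^{-1/2}\leqslant C_\eta$. Hence $q_j^*=(q_j-(1+2\beta)sL)_+$ satisfies $\E q_j^*\leqslant C_\eta e^{-L/2}$.

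By \eqref{u1}, $(1+\eta)\widehat s\geqslant(1+2\beta)s$. By \eqref{score}, $\widehat w_j\leqslant(1+1/\beta)r_jw_j+q_j$. So every $j\in\hm$ satisfies $\sqrt L\sum_{l\prec j}S_{ll}\leqslant C_\eta w_j+q_j^*$. Multiplying by $S_{jj}$ and summing over $j\in F$ gives
\[
\frac{\sqrt L}2\Big((\Tr S_F)^2-\sum_{j\in F}S_{jj}^2\Big)\leqslant2\sum_{j\in H}\sigma_j(C_\eta w_j+q_j^*).
\]
By \eqref{tail}, the right-hand side has bounded expectation, and $\sum_{j\in F}S_{jj}^2\leqslant C/n$. Thus $B^2=o_1$, and \eqref{u3} and \eqref{u4} give
\begin{equation}\label{fp}
2N(K,F)+N(F)\leqslant L\,o_1 .
\end{equation}

\emph{Coordinates of $m_0$ that are missed.} Let $M=m_0\setminus\hm$. A rejected coordinate has a score no larger than that of the first rejected one. With \eqref{score}, this gives for $j\in M$
\[
(1-L^{-1/2})r_jw_j-\sqrt L\,\psi_j^2-|h_j|\leqslant\widehat w_j<(1+\eta)L\,\widehat s+\sqrt L\,\Tr S_{\hm}.
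\]
Here $\Tr S_{\hm}\leqslant2(1+B)$, and $\widehat s=s+o_1$ by F2. We multiply by $\sigma_j$ and sum over $M$, extending the sums of $\sigma_j\psi_j^2$ and $\sigma_j|h_j|$ to $m_0$. Since $T_{m_0}\leqslant1$, we obtain
\begin{equation}\label{miss}
n\|\Sigma_{m_0}-\Sigma_K\|^2\leqslant2\sum_{j\in M}\sigma_jw_j\leqslant L\big(2(1+\eta)sT_M+o_1\big).
\end{equation}
As $L=o(n)$, this shows that $\|\Sigma-\Sigma_K\|=o_1$. Hence $T_K\geqslant\|\Sigma_K\|\geqslant s-o_1$, and $T_M\leqslant T_{m_0}-s+o_1$. Moreover $2sT_{m_0}\leqslant(\sqrt2-1)T_{m_0}^2+(\sqrt2+1)s^2$, so by \eqref{basic},
\[
2s(T_{m_0}-s)\leqslant(\sqrt2-1)(T_{m_0}^2+s^2)\leqslant\sqrt2-1 .
\]
The right-hand side of \eqref{miss} is thus at most $L((1+\eta)(\sqrt2-1)+o_1)$.

To conclude, note that
\[
\sqrt{N(m_0)-N(K)}\leqslant\sqrt n\,\|\Sigma_{m_0}-\Sigma_K\|+\sqrt n\,\|S_{m_0}-\Sigma_{m_0}\|,
\]
and that the last term has $L^2$ norm at most $1$. With \eqref{Delta}, \eqref{fp} and the bound on $\Omega^c$, this gives $\E\Delta\leqslant((1+\eta)(\sqrt2-1)+o(1))L$. The theorem follows from \eqref{red}, since $\eta$ is arbitrary.\qed

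\subsection{Proof of Theorem~\ref{th2}}
Here $\gamma\to1+\theta$. In case (i) we set $z_0=1/(\theta-\nu)$.

\medskip\noindent\textbf{Upper bound in (i).}
Let $m_0$ be an oracle with $nR(m_0)=1$. On $\Omega$, \eqref{c1} and Proposition~\ref{propunif} give
\begin{equation}\label{quad}
(1+\theta-o(1))B^2\leqslant\gamma Q(F)\leqslant(s+o(1))LB+(1+\nu+o(1))B^2+3W .
\end{equation}
Hence $B\leqslant(sz_0+o(1))L+C\sqrt W$ and $\E[Q(F)\mathbf 1_\Omega]=O(L^2)$. Since $\E Q(m_0)\leqslant2$, the Cauchy--Schwarz inequality gives $\E[Q(m_0,F)\mathbf 1_\Omega]=O(L)$. By \eqref{c2}, \eqref{u3} and \eqref{u4},
\[
\frac{\E\Delta}{L^2}\leqslant s^2\big(2z_0+(1+\nu)z_0^2\big)+o(1)=s^2(1+2\theta-\nu)z_0^2+o(1).
\]
It remains to use $s^2\leqslant1/2$, from \eqref{basic}.

\medskip\noindent\textbf{Lower bound in (i).}
Take \eqref{spike} with $A=\emptyset$, so that $m_0=\{1\}$, $s\to1$ and $nR(m_0)\to2$. Put $z=B/L$ and $G=2N(K,F)+N(F)\leqslant\Delta$. With probability tending to one, $\Omega$ holds and $J(1)\geqslant0$. Then $J(\tm)-J(1)\leqslant G-\gamma Q(F)$, whether or not $1\in\tm$. Using \eqref{gain} with $B_0=z_0L$ on the left and Proposition~\ref{propunif} on the right, we get
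\[
z_0-o_P(1)\leqslant\frac{G-\gamma Q(F)}{L^2}\leqslant(2+o(1))z-(1-o(1))\frac{z^2}{z_0}+o_P(1).
\]
Since $2z-z^2/z_0=z_0-(z-z_0)^2/z_0$, this forces $z\to z_0$ in probability. The left inequality and \eqref{u2} now give
\[
\Delta/L^2\geqslant z_0+(1+\theta)z_0^2-o_P(1)=(1+2\theta-\nu)z_0^2-o_P(1).
\]
As $\Delta\geqslant0$, the same lower bound holds asymptotically in expectation. We conclude by \eqref{red}.

\medskip\noindent\textbf{Upper bound in (ii).}
Let again $m_0$ be an oracle with $nR(m_0)=1$. Fix $0<\beta<\sqrt\theta$, and $\alpha\in(0,1)$ with $(1+\alpha)(1+\beta^2)<1+\theta$. Lemma~\ref{lemsub}, applied to $\Sigma_H$ with $u=\beta\sqrt n$, gives
\[
N(F)\leqslant(1+\alpha)(1+\beta^2)B^2+W',\qquad\E W'\leqslant C\big(1+e^{L-\beta\sqrt n}\big).
\]
Use this bound instead of \eqref{u4} in the derivation of \eqref{quad}. On $\Omega$, each of $B^2$, $Q(F)$, $N(F)$ and $N(K,F)$ is then at most $C(L^2+W+W')$. By \eqref{c2}, $\E\Delta\leqslant C(L^2+e^{L-\beta\sqrt n})$. The second term dominates because $\nu>\beta^2$. Now let $\beta\uparrow\sqrt\theta$.

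\medskip\noindent\textbf{Lower bound in (ii).}
Take $\Sigma=I_p$, whose oracle risk is at most $p$. Fix $\beta$ with $\sqrt\theta<\beta<\sqrt\nu$. Apply Lemma~\ref{lemspur} with $\varepsilon=1$, $\ell=\beta\sqrt n$ and $k=\lfloor pe^{-\ell/2}/\ell\rfloor$, noting that $k^2/(np)\sim e^{L-\ell}/\ell^2\to\infty$. We obtain
\[
n\|S_{\tm}\|^2\geqslant J(\tm)\geqslant J(F_0)\geqslant(\beta^2-\theta-o_P(1))k^2,
\]
whereas $n\|\Sigma\|^2=np=o(k^2)$. So the risk is at least $ck^2/n$ for some $c>0$, and $\log\RI(\widetilde\Sigma_{\theta_n})\geqslant L-\beta\sqrt n-O(\log n)$. Now let $\beta\downarrow\sqrt\theta$.\qed

\subsection{Proof of Theorem~\ref{th3}}
Let $\tau_*=\sqrt7-2$, the positive root of $\tau^2+4\tau-3=0$.

\medskip\noindent\textbf{Upper bound.}
Take $\theta=\tau_*L$, so that $\gamma/L\to\tau_*$. Let $m_0$ be an oracle with $nR(m_0)=1$. We work on $\Omega$. Dividing \eqref{c1} by $L$ and using Proposition~\ref{propunif}, we get
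\[
(\tau_*-o(1))T_{\tm}B\leqslant(s+o(1))B+o(1)B^2+o_1 .
\]
Since $B\leqslant T_{\tm}\leqslant1+B$, this gives first $B^2\leqslant C+o_1$, and then
\begin{equation}\label{t1}
B(\tau_*T_{\tm}-s)\leqslant o_1 .
\end{equation}
Next, \eqref{c3}, \eqref{u3} and \eqref{u4} give
\begin{equation}\label{t2}
\Delta/L\leqslant4sB+(\gamma/L)\big(Q(m_0)-Q(\tm)\big)+o_1 .
\end{equation}
In particular $\E\Delta=O(L)$. By \eqref{red},
\[
s^2-\|\Sigma_K\|^2\leqslant\|\Sigma-\Sigma_{\tm}\|^2+\|\Sigma-\Sigma_{m_0}\|^2\leqslant\|\Sigma-S_{\tm}\|^2+1/n=o_1 .
\]
Thus $s-\|\Sigma_K\|\to0$ in quadratic mean. As $T_{\tm}\geqslant\|\Sigma_K\|+B$, the bounds \eqref{t1} and \eqref{u2} yield
\begin{equation}\label{t3}
B\big(\tau_*(s+B)-s\big)\leqslant o_1,\qquad Q(\tm)\geqslant(s+B)^2+2s^2-o_1 .
\end{equation}
For every $\tau\in(0,1)$, expanding both sides shows that
\begin{align*}
4sB-\tau(s+B)^2={}&\Big(\frac3\tau-4\Big)s^2+\frac{2}{1-\tau}B\big(\tau(s+B)-s\big)\\
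&-\frac{\tau(3-\tau)}{1-\tau}\Big(B-\frac{1-\tau}\tau s\Big)^2 .
\end{align*}
Since $3/\tau_*-4=\tau_*$, this identity, \eqref{t2} and \eqref{t3} give $\Delta/L\leqslant\tau_*(Q(m_0)-s^2)+o_1$. Taking expectations and using \eqref{basic},
\[
\E\Delta/L\leqslant\tau_*(T_{m_0}^2+s^2)+o(1)\leqslant\tau_*+o(1).
\]

For the lower bound, let $(\theta_n)$ be any positive sequence. Passing to a subsequence, we may assume that $\gamma/L\to\tau\in[0,\infty]$.

\medskip\noindent\textbf{Lower bound when $\tau\geqslant\tau_*$.}
In this case the procedure discards a useful block. Fix $\tau'\in(0,\tau_*)$ and let $\rho=\sqrt{\tau'L/n}$. Let the first $n$ coordinates have variance $1$ and pairwise correlation $\rho$. Let the other coordinates have variance $1/p$ and be independent of each other and of the first $n$. Then $s^2\sim\tau'Ln$ and $R(\Lambda)=\E\|S-\Sigma\|^2\sim n$. Also $\|\Sigma_m\|\leqslant\rho T_m+\sqrt{n+1}$ for all $m$, so that
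\[
\sqrt{N(\tm)}\leqslant\sqrt n\,\big(\|\Sigma_{\tm}\|+\|S-\Sigma\|\big)\leqslant\sqrt{\tau'L}\,T_{\tm}+O_P(n).
\]
On the other hand, $J(\tm)\geqslant J(1)\geqslant-nQ(1)$, so $\gamma Q(\tm)\leqslant N(\tm)+O_P(n)$. With \eqref{u2}, we find
\[
(\sqrt{\tau_*}-o(1))\sqrt L\,T_{\tm}\leqslant\sqrt{\tau'L}\,T_{\tm}+O_P(n).
\]
Therefore $T_{\tm}=O_P(n/\sqrt L)$ and $\|\Sigma_{\tm}\|^2=O_P(n)$. The loss is at least $s^2-\|\Sigma_{\tm}\|^2=(\tau'-o_P(1))Ln$. Hence $\RI(\widetilde\Sigma_{\theta_n})\geqslant(\tau'-o(1))L$, and we let $\tau'\uparrow\tau_*$.

\medskip\noindent\textbf{Lower bound when $\tau<\tau_*$.}
In this case the procedure prefers noise coordinates to useful ones. Take \eqref{spike} with $a\in(0,1)$ fixed, $b=(1-\tau_*)/\tau_*$ and $|A|=\lfloor b/\varepsilon\rfloor$. Then $nR(m_0)\to1+\tau_*^{-2}<4$. We have $n\|S_{m_0}-\Sigma_{m_0}\|^2=O_P(1)$ and $n\|\Sigma_A\|^2=O(L^{-2}+L^2/n)=o(L)$. Hence, uniformly in $A'\subset A$,
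\begin{equation}\label{sig}
N(1,A')=L\big(aT_{A'}+o_P(1)\big),\qquad N(A')=o_P(L).
\end{equation}

Suppose first that $\tau=0$. For any constant $B_0>0$, \eqref{gain} gives $N(\tm)\geqslant J(\tm)\geqslant N(1)+L(2B_0-o_P(1))$. By \eqref{Delta} and \eqref{sig},
\[
\Delta\geqslant N(\tm)-N(m_0)\geqslant L(2B_0-2ab-o_P(1)).
\]
As $B_0$ is arbitrary, $\E\Delta/L\to\infty$.

Suppose now that $0<\tau<\tau_*$. On the event $1\notin\tm$, Proposition~\ref{propunif} and \eqref{sig} give
\[
J(\tm)/L\leqslant(2+o(1))B-(\tau-o(1))B^2+o_P(1)\leqslant C+o_P(1).
\]
But $J(1)/L\to\infty$ in probability, so $1\in\tm$ with probability tending to one. Put $A'=\tm\cap A$, $z=B+T_{A'}$ and $y=N(K,F)/L$. The same bounds give $y\leqslant(1+o(1))B+o_P(1)$ and
\[
\frac{J(\tm)-J(1)}L\leqslant2aT_{A'}+2y+o(1)B^2-(\tau-o(1))(2z+z^2)+o_P(1).
\]
The left-hand side is non-negative, so $B=O_P(1)$, and therefore $y\leqslant B+o_P(1)$.

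Let $B_0=(1-\tau)/\tau>b$ and $f(z)=2z-\tau(2z+z^2)=f(B_0)-\tau(z-B_0)^2$. Comparing the last display with \eqref{gain}, we obtain
\[
f(B_0)-o_P(1)\leqslant f(z)-2(1-a)T_{A'}-2(B-y).
\]
This forces $T_{A'}\to0$, $B\to B_0$ and $y\to B_0$ in probability. By \eqref{Delta} and \eqref{sig},
\[
\Delta\geqslant2N(1,A\setminus A')+2Ly=2L(ab+B_0+o_P(1)).
\]
Thus $\liminf\RI(\widetilde\Sigma_{\theta_n})/L\geqslant2(1+a)b/(1+\tau_*^{-2})$. As $a\to1$, this bound tends to $4\tau_*(1-\tau_*)/(1+\tau_*^2)$, which equals $\tau_*$ because $1+\tau_*^2=4(1-\tau_*)$.\qed

\end{document}
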